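\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathfrak{C}}

\begin{document}
\title{Memoryless Barrier Function-based Control under Signal Temporal Logic Tasks on Strongly Connected Sensing Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lindemann and Dimarogonas showed that fully actuated, dynamically coupled agents can satisfy signal temporal logic tasks by decentralized feedback if each task is encoded by a suitable barrier function and all agents that share a task know each other's states. We show that this complete graph can be replaced by any strongly connected directed graph. The control laws are bounded, memoryless, and continuous in the state. An agent uses a common clock, its own state, and one coordinate of each neighbor, and it sends no messages. The barrier functions must satisfy a strict inward-pointing condition, but need not be concave. They remain nonnegative from every initial state at which they are nonnegative, so no certified robustness is lost. For single integrators with disjoint tasks and speed limits above the disturbance bound, no actuation is lost either: the limits are respected whenever the centralized robust barrier condition is strictly feasible under them. Both facts follow from one theorem for arbitrary graphs and overlapping tasks, in which a graph emulates its transitive closure. The price is a rapidly oscillating law with gain of order $1/(t+\epsilon)$, where $\epsilon\ge0$ is the initial margin. An example shows that strong connectivity, an excess of actuation over the disturbance, and this order of gain cannot be avoided in general. For a positive initial margin and unconstrained inputs, task satisfaction extends to bracket-generating agents.
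\end{abstract}

\section{Introduction}

A team of robots is often given tasks that relate the states of several of its members and that come with deadlines. Signal temporal logic (STL) \cite{maler} expresses such tasks, and control barrier functions \cite{ames} turn them into feedback laws once they are allowed to vary in time \cite{ld19}. For multi-agent systems, the basic result is due to Lindemann and Dimarogonas \cite[Thm.~2]{ld}. They divide a centralized barrier function inequality among the agents of a task, so that each agent needs only its own model. The resulting laws are memoryless, tolerate unknown bounded couplings, and work for every initial state in the safe set. However, every agent must know the state of every other agent in its task. A task for $M$ agents thus needs $M(M-1)$ directed links.

Later work has relaxed this requirement in three ways. One may restrict or rewrite the task, as in the decomposition of \cite{charitidou} and the acyclic task graphs of \cite{marchesini}, both for concave predicates. One may estimate the missing states. The recent $k$-hop observers of \cite{zaccherini} do so by exchanging estimates, and the task is tightened by the estimation error. Finally, one may negotiate the division of the barrier inequality by exchanging auxiliary variables \cite{tan,yong,li}, or compute it centrally \cite{sah}. Input constraints are covered in \cite{li,sah}, but each agent must still evaluate its part of the barrier gradient, which in general depends on all states in the task. These methods therefore need special tasks, or messages and additional computation. To our knowledge, it has not been determined which graphs suffice for general barrier functions in the controller class of \cite{ld}.

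Our answer rests on the old observation that a control action can carry information. Bismut \cite{bismut} and Sandell and Athans \cite{sandell} hide observations in small changes of a control value that another decision maker can read. For linear systems, signaling through the plant and the role of strong connectivity appear in \cite{kobayashi}, and time-varying decentralized feedback appears in \cite{anderson}. The closest work is that of Michalowsky, Gharesifard, and Ebenbauer \cite{michalowsky}, who replace missing links of a directed graph by Lie brackets in order to solve optimization problems. Their approximation uses inputs whose amplitude grows without bound as the error tends to zero. Here the constraint has to hold exactly and the inputs have to stay in given sets. Moreover, agents observe positions rather than inputs, cannot store anything, and are subject to disturbances.

This paper makes three contributions. First, for fully actuated agents, we show that a velocity field which points strictly into the safe set, leaves room for the disturbance, and uses information along directed \emph{paths} can be replaced by a memoryless law which uses information along \emph{edges} only (Theorem~\ref{thm:main}). The safe set and the input sets are unchanged. In particular, the complete graph in \cite[Thm.~2]{ld} can be replaced by a strongly connected one, for instance by a directed ring with $M$ scalar measurements (Corollary~\ref{cor}). Second, we show by an example that the connectivity, the input reserve, and the order of the feedback gain cannot be improved in general (Theorem~\ref{thm:limits}). Third, for a positive initial margin and unconstrained inputs, we replace the rank assumption of \cite{ld} by a bracket condition (Theorem~\ref{thm:under}).

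Section~\ref{sec:prelim} formulates the problem. The main results are stated in Section~\ref{sec:main}, and the control laws are constructed in Section~\ref{sec:constr}. Section~\ref{sec:under} treats underactuated agents, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

We write $\|\cdot\|$ for the max norm, $\|\cdot\|_1$ for the sum norm, $\mathbb{T}:=\R/\mathbb{Z}$, and $\langle\psi\rangle$ for the distance from $\psi\in\R$ to $\mathbb{Z}$. Product spaces carry the max metric, and gradients are row vectors. The \emph{defect} of a continuous path $\theta$ with respect to a vector field $F$ is
\[
\sup_s\Big\|\theta(s)-\theta(0)-\int_0^sF(\theta(s'),s')\,ds'\Big\|.
\]
If $F$ is $\Lambda$-Lipschitz in the state, then by Gronwall's inequality a path with defect $\xi$ is within $\xi e^{\Lambda s}$ of the solution with the same initial value.

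\subsection{Coupled Agents and the Sensing Graph}

As in \cite{ld}, agent $i\in\mathcal V:=\{1,\dots,M\}$ obeys
\begin{equation}\label{eq:sys}
\dot x_i=f_i(x_i,t)+g_i(x_i,t)u_i+c_i(x,t),\qquad u_i\in\mathcal U_i ,
\end{equation}
where $x_i\in\R^{n_i}$, $x\in\R^n$ is the stacked state, and $f_i,g_i$ are locally Lipschitz. The set $\mathcal U_i\subseteq\R^{m_i}$ is convex, and we call the inputs \emph{unconstrained} if all $\mathcal U_i=\R^{m_i}$. The coupling $c$ is unknown, continuous in $x$, measurable in $t$, and satisfies $\|c\|\le C$ for a known $C\ge0$.

\begin{assumption}\label{as:rank}
Each $g_i(x_i,t)$ has rank $n_i$.
\end{assumption}

We then put $g_i^+:=g_i^T(g_ig_i^T)^{-1}$.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops. If $(j,i)\in\mathcal E$, then agent $i$ measures $x_j$ and we call $j$ a \emph{neighbor} of $i$. The \emph{ancestors} of $i$ are $i$ itself and all agents with a directed path to $i$.

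\begin{definition}
A \emph{local control law} consists of bounded functions $u_i(x,t)\in\mathcal U_i$, continuous in $x$ and measurable in $t$, such that $u_i$ depends only on $t$, $x_i$, and the states of the neighbors of $i$.
\end{definition}

Solutions are understood in the sense of Carath\'eodory. They coincide with Filippov solutions, since the closed loop is continuous in $x$.

\subsection{Barrier Functions for STL Tasks}

Let $\phi_1,\dots,\phi_K$ be STL formulas with horizon at most $T$. For each $k$ we are given a function $b_k:\R^n\times[0,T]\to\R$ that involves only the agents in a set $\mathcal V_k\subseteq\mathcal V$ and that \emph{encodes} $\phi_k$. This means that every continuous signal with $b_k(x(t),t)\ge0$ on $[0,T]$ satisfies $\phi_k$. Such functions are described in \cite{ld19,ld}. Nothing else about the formulas is used. If $b_k\ge0$ certifies a robustness $r_k$, as in \cite[Thm.~3]{ld}, then our results certify the same $r_k$.

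There are switching times $0=t_0<\dots<t_q=T$ such that $b_k$ agrees on $\R^n\times[t_l,t_{l+1})$ with a $C^1$ function $b_k^l$ on $\R^n\times[t_l,t_{l+1}]$. Switches only remove requirements, so that $b_k(x,t_{l+1})\ge b_k^l(x,t_{l+1})$. Define
\begin{align*}
\Cs(t)&:=\{x\mid b_k(x,t)\ge0\text{ for all }k\},\\
\Omega_l&:=\{(x,t)\in\R^n\times[t_l,t_{l+1}]\mid b^l_k(x,t)\ge0\text{ for all }k\}.
\end{align*}
As in \cite{ld}, these sets are assumed to be bounded. Fix $R$ with $\|x\|\le R-1$ on every $\Omega_l$, and put $\mathcal X:=[-R,R]^n$. A solution has \emph{initial margin} $\epsilon$ if $b_k(x(0),0)\ge\epsilon$ for all $k$.

\subsection{Problem Formulation}

\begin{problem}\label{prob}
Find one local control law such that, for every coupling $c$ and every $x(0)\in\Cs(0)$, all solutions of \eqref{eq:sys} satisfy $x(t)\in\Cs(t)$ on $[0,T]$.
\end{problem}

The same law has to serve all of $\Cs(0)$. For a single initial state known in advance, the agents could simply track a planned trajectory.

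For unconstrained inputs, \cite[Thm.~2]{ld} achieves this goal by a law that may be discontinuous in $x$. It assumes Assumption~\ref{as:rank}, pairwise disjoint sets $\mathcal V_k$, a complete graph on each $\mathcal V_k$, and \cite[Ass.~3]{ld}. On the zero set of $b_k^l$, the last hypothesis gives
\begin{equation}\label{eq:crit}
b_k^l=0\ \text{ and }\ \partial_xb_k^l=0\quad\Longrightarrow\quad\partial_tb_k^l>0 .
\end{equation}
We use \eqref{eq:crit} on $\Omega_l$, that is, on closed time intervals, whereas \cite{ld} states its hypothesis on open ones. The functions constructed in \cite{ld} satisfy the closed version (Remark~\ref{rem:concave}). On the same zero set, the centralized robust condition \cite[eq.~(4)]{ld} reads
\begin{equation}\label{eq:central}
\partial_tb_k^l+\sum_i\partial_{x_i}b_k^l\,(f_i+g_iu_i)\ge C\|\partial_xb_k^l\|_1 .
\end{equation}

\section{Control Strategies on Sparse Graphs}\label{sec:main}

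We begin with an example in which one missing edge already prevents every local law from satisfying \eqref{eq:central}.

\begin{example}\label{ex}
Let all agents be scalar with $\dot x=u+c$, let $T=2$, and fix two agents $i\ne j$. Let $\varsigma$ be a smooth function that equals the sign function outside $(-\frac12,\frac12)$, and put
\begin{align*}
\phi_1&:=G_{[0,2]}\big(x_j^2\ge\tfrac12\big)\wedge G_{[1,2]}\big(x_ix_j\ge\tfrac12\big),\\
b_1&:=1-\big(x_i-(1+t)\varsigma(x_j)\big)^2-4(x_j^2-1)^2,
\end{align*}
where $G_{[a,b]}$ means ``at all times in $[a,b]$''. If $b_1\ge0$, then
\begin{equation}\label{eq:ex}
x_j^2\ge\tfrac12\quad\text{and}\quad x_i\operatorname{sgn}(x_j)\ge t ,
\end{equation}
so $b_1$ encodes $\phi_1$. Every other agent $p$ gets a trivial task with barrier function $(1+(C+1)t)^2-x_p^2$. No gradient vanishes on the corresponding zero set, so \eqref{eq:crit} holds, and the sets $\mathcal V_k$ are disjoint.

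Let $x^\pm$ be the states with $x_j=\pm1$ and all other entries zero. Both lie in $\Cs(0)$. At $t=0$, condition \eqref{eq:central} requires $u_i\ge1$ at $x^+$ and $u_i\le-1$ at $x^-$. If $(j,i)\notin\mathcal E$, agent $i$ cannot tell these states apart.
\end{example}

We therefore enforce the barrier inequality only on average over short cycles.

\subsection{Local Control Laws for Arbitrary Graphs}

Consider the set of velocities that agent $i$ can produce with a reserve for the coupling,
\[
\mathcal K_i(x_i,t):=\{v_i\mid g_i^+(v_i+e-f_i)\in\operatorname{int}\mathcal U_i\text{ for all }\|e\|\le C\}.
\]
It is convex, and its graph over $(x_i,t)$ is open. For unconstrained inputs it equals $\R^{n_i}$.

\begin{assumption}\label{as:field}
For each $l$ there is a continuous $v^l:\mathcal X\times[t_l,t_{l+1}]\to\R^n$ such that $v_i^l$ depends only on $t$ and the states of the ancestors of $i$, $v_i^l(x,t)\in\mathcal K_i(x_i,t)$, and, for every $k$,
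\begin{equation}\label{eq:inward}
\partial_tb_k^l+\partial_xb_k^l\,v^l>0\quad\text{at all points of $\Omega_l$ with }b_k^l=0 .
\end{equation}
\end{assumption}

The sets $\mathcal V_k$ may overlap, and the coupling does not appear in \eqref{eq:inward}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:rank} and \ref{as:field} hold. There are $L,\varrho,\delta_0>0$ such that, for every $\epsilon\in[0,1]$, there is a local control law with the following properties.
\begin{enumerate}
\item Every solution with initial margin $\epsilon$ exists on $[0,T]$ and satisfies $b_k(x(t),t)\ge\varrho(t+\epsilon)$ for all $k$ and $t$. Hence it satisfies $\phi_1\wedge\dots\wedge\phi_K$.
\item The input $u_i$ uses only $t$, $x_i$, and the first coordinate of each neighbor. It is bounded independently of $\epsilon$, and it is Lipschitz in $x$ with constant $L/(t+\epsilon)$ whenever $t+\epsilon>0$.
\item Statement 1) persists if each agent reads its neighbors with its own measurable error of size at most $\delta_0(t+\epsilon)$.
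\end{enumerate}
For $\epsilon=0$ this solves Problem~\ref{prob}. For unconstrained inputs, $u_i$ depends on the dynamics only through $f_i$, $g_i$, and $C$.
\end{theorem}

\begin{IEEEproof}
See the appendix, which uses the construction in Section~\ref{sec:constr}.
\end{IEEEproof}

Under strong connectivity, Assumption~\ref{as:field} reduces to a pointwise centralized condition.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:rank} hold, and let each $\mathcal V_k$ lie in one strongly connected component of $\mathcal G$. Then Theorem~\ref{thm:main} applies in each of the following cases.
\begin{itemize}
\item[(a)] All $\mathcal K_i$ are nonempty on $\mathcal X\times[0,T]$, and at each point of each $\Omega_l$ some vector $v\in\prod_i\mathcal K_i$ satisfies \eqref{eq:inward} for all $k$ with $b_k^l=0$.
\item[(b)] The $\mathcal V_k$ are disjoint, the inputs are unconstrained, and \eqref{eq:crit} holds on each $\Omega_l$.
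\item[(c)] The $\mathcal V_k$ are disjoint, $f_i=0$, $g_i=I$, and $\mathcal U_i=[-\mu_i,\mu_i]^{n_i}$ with $\mu_i>C$. At each point of each $\Omega_l$ with $b_k^l=0$, some $u\in\prod_i\mathcal U_i$ satisfies \eqref{eq:central} strictly.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
(a) Fix $l$ and a component. Work on the projection of $\mathcal X\times[t_l,t_{l+1}]$ to $t$ and the states of this component, and let $\Omega'$ be the projection of $\Omega_l$, which is compact. At a point of $\Omega'$, take the blocks of the vector given by the hypothesis at a preimage. On some neighborhood of the point, these blocks remain in the sets $\mathcal K_i$, and each task of the component satisfies $b_k^l>0$ or the inequality in \eqref{eq:inward}. At any other point, take any blocks in the sets $\mathcal K_i$ and a neighborhood, disjoint from $\Omega'$, on which they remain there. Combine finitely many of these vectors by a partition of unity. By convexity, this gives the blocks of $v^l$ for the component. They depend only on $t$ and states of the component, whose members are ancestors of each other.

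In (b) and (c) we verify (a), treating each task separately. In (b), take a large positive multiple of $(\partial_xb_k^l)^T$ on $\mathcal V_k$. In (c), $\mathcal K_i$ is the open cube of radius $\mu_i-C$, and the hypothesis gives $\partial_tb_k^l+\sum_i(\mu_i-C)\|\partial_{x_i}b_k^l\|_1>0$. Take $v_i=(\mu_i-C-\eta)\operatorname{sgn}(\partial_{x_i}b_k^l)^T$ with a small $\eta>0$.
\end{IEEEproof}

Case (b) is the setting of \cite[Thm.~2]{ld} with strong connectivity in place of the complete graph. Case (c) says that the sparse graph needs no higher speed limit than a strictly feasible centralized controller.

\begin{remark}\label{rem:concave}
For unconstrained inputs, the graph matters only because barrier functions may be nonconcave, as they typically are for tasks that involve separation or alternatives. Suppose that all $b_k^l$ are concave in $x$ and positive at some $\bar x^l$ for all $t\in[t_l,t_{l+1}]$, as in \cite[Sec.~IV]{ld} with $\chi>0$. Then $\partial_xb_k^l\,(\bar x^l-x)\ge b_k^l(\bar x^l,t)>0$ on the zero set. Hence \eqref{eq:crit} holds, and $v^l=\lambda(\bar x^l-x)$ with large $\lambda$ satisfies Assumption~\ref{as:field} on every graph.
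\end{remark}

\begin{remark}
Up to strictness and continuity, the dependence on ancestors and \eqref{eq:inward} are necessary even if memory and messages are allowed. Let $c=0$, and start any deterministic scheme at $x(t')=x\in\Cs(t')$, $t'\in[t_l,t_{l+1})$. If information travels only along edges, the motion of agent $i$ is determined by the initial states of its ancestors. Suppose that speeds are bounded and that $\Cs(t)$ is not left for any such $x$. By Tychonoff's theorem, the maps $x\mapsto(x(t'+h)-x)/h$ have a pointwise cluster point as $h\downarrow0$. It has the required dependence and satisfies \eqref{eq:inward} at $t'$ with $\ge$ in place of $>$.
\end{remark}

\subsection{Necessity of the Conditions}

\begin{theorem}\label{thm:limits}
Consider Example~\ref{ex} under any local control law.
\begin{itemize}
\item[(a)] If $\mathcal G$ has no directed path from $j$ to $i$, then for $c=0$ some solution that starts in $\Cs(0)$ violates $\phi_1$.
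\item[(b)] If $(j,i)\notin\mathcal E$ and $\mathcal U_p\subseteq[-C,C]$ for all $p\ne i,j$, then the same holds for some coupling $c$.
\item[(c)] Let $(j,i)\notin\mathcal E$, $c=0$, $\epsilon\in[0,1]$, and $\|u\|\le\mu$ with $\mu\ge1$. Suppose that all solutions with initial margin $\epsilon$ remain in $\Cs(t)$. If $u_i$ is Lipschitz in $x$ with constant $L/(t+\epsilon)$ for $0<t\le t^*$, where $t^*\in(0,2]$ and $t^*\ge2\epsilon$, then $L\ge1/(2\mu)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) The ancestors of $i$ form a self-contained subsystem, whose initial state is the same for $x^+$ and $x^-$. Fix one of its solutions and complete it to solutions from $x^+$ and from $x^-$, which is possible by Carath\'eodory's existence theorem. If both satisfied $\phi_1$, then $x_j$ would keep its sign in both, and the common value $x_i(1)$ would be both positive and negative.

(b) Take $c_i=c_j=0$ and $c_p=-u_p$ otherwise. Then $x_p\equiv0$, so $x_i$ obeys the same self-contained equation for $x^+$ and $x^-$. Conclude as in (a).

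(c) Consider two solutions that start at $(x_i,x_j)=\pm(\epsilon,1)$, with all other entries zero. Both have initial margin $\epsilon$. At time $t$, their entries other than $x_j$ differ by at most $2\mu(t+\epsilon)$. Their values of $\dot x_i$ therefore differ by at most $2\mu L$ up to time $t^*$. By \eqref{eq:ex}, their values of $x_i(t^*)$ differ by at least $2t^*$. Thus $2t^*\le2\epsilon+2\mu Lt^*\le t^*+2\mu Lt^*$.
\end{IEEEproof}

By (a), the connectivity in Corollary~\ref{cor} cannot be weakened. By (b), the requirement $\mu_i>C$ cannot be dropped, since the agents $p\ne i,j$ satisfy \eqref{eq:central} strictly with $u_p=0$. By (c), the gain in Theorem~\ref{thm:main} has the optimal order for bounded inputs as soon as one edge is missing.

\section{Control Law Construction}\label{sec:constr}

Suppose that agent $i$ sees agent $j$ and needs information that only $j$ has. Agent $j$ rounds this information to one of finitely many symbols. Each symbol is assigned its own velocity, close to the one that $j$ has to follow anyway, and a family of thin parallel tracks with this slope in the plane of position and time. Agent $j$ rides on a track of the current symbol. Tracks of different symbols cross only briefly, so agent $i$ can read the symbol from the position of $j$ and the clock for most of the time.

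Continuity causes two difficulties. A continuous rounding rule is undecided on some states, and a law that attracts to the tracks from both sides leaves a solution balanced between them. We handle the first by pulse-width modulation (Step~1), and the second by approaching the tracks from one side only (Step~2). A disturbance could spoil this one-sided approach. It is therefore removed separately, on a finer scale, by phase locking as in \cite{adler} (Step~3).

Fix $l$ throughout this section. A \emph{field} is a Lipschitz map
\[
F:\mathbb T^n\times\mathcal X\times[t_l,t_{l+1}]\times[0,1]\to\R^n,\qquad(\theta,y,t,s)\mapsto F(\theta,y,t,s).
\]
Later, $\theta$ will be a magnified copy of the state, $y$ the state itself, and $s$ the time within a cycle. Here $(y,t)$ is a constant parameter. \emph{Solutions of $F$} are the solutions $\theta:[0,1]\to\R^n$ of $d\theta/ds=F(\theta,y,t,s)$. We write $F_i$ for the block of agent $i$ and $F_a$ for the $a$-th scalar component. Let $d(F,F')$ be the supremum of the distance between solutions of $F$ and $F'$ with the same initial value and parameter. Then $d$ satisfies the triangle inequality.

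A field is \emph{admissible} if $F_i(\theta,y,t,s)\in\mathcal K_i(y_i,t)$ everywhere. By compactness, admissibility persists under uniformly small perturbations.

A \emph{pattern} is a family $I=(I_i)_{i\in\mathcal V}$ of subsets of $\{1,\dots,n\}$ such that $I_i$ contains all coordinates of agent $i$ and the first coordinate of each of its neighbors. Let $I^0$ be the smallest pattern. The \emph{data} of agent $i$ are $((\theta_a,y_a)_{a\in I_i},t,s)$, and they range over a compact space $\mathcal Z_i$. A field \emph{has pattern $I$} if each $F_i$ depends only on the data of $i$.

\emph{Step 1)} We construct a continuous rounding rule that is decided for most of the time along every path of bounded speed.

\begin{lemma}\label{lem:select}
Fix a pattern, an agent $j$, $\xi\in(0,1]$, and $S\ge1$. There are points $z^1,\dots,z^P\in\mathcal Z_j$, Lipschitz functions $\chi_1,\dots,\chi_P:\mathcal Z_j\to[0,1]$ with sum one, and an integer $N$ such that the following hold.
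\begin{itemize}
\item[(i)] If $\chi_r(z)>0$, then $z$ is within $\xi$ of $z^r$.
\item[(ii)] Let $z(s)$ be the data of $j$ along any $S$-Lipschitz path $\theta$, with $(y,t)$ constant. Then $[0,1]$ is the disjoint union of a set of measure at most $\xi$ and at most $N$ intervals, on each of which $\chi_r(z(s))\equiv1$ for some $r$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Choose finitely many points $z^r$ and a Lipschitz partition of unity $\beta_r$ on $\mathcal Z_j$ such that $\beta_r$ vanishes outside the $\xi$-ball about $z^r$. Put $\Sigma_r:=\beta_1+\dots+\beta_r$, so that $\Sigma_0=0$ and $\Sigma_P=1$. Let $\Lambda_0$ be a common Lipschitz constant of the $\Sigma_r$. Let $\gamma:=\xi/(4P)$, and let $J\ge4S\Lambda_0$ be a positive integer. Let $\omega:[0,1]\to[0,1-\gamma]$ be a triangular wave with $J$ linear pieces of slope $\pm J(1-\gamma)$. With $H(\lambda):=\min\{1,\max\{0,\lambda/\gamma\}\}$, define
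\[
\chi_r(z):=H(\Sigma_r(z)-\omega(s))-H(\Sigma_{r-1}(z)-\omega(s)),
\]
where $s$ is the last entry of $z$. These functions are nonnegative, their sum is $H(1-\omega)-H(-\omega)=1$, and $\chi_r$ vanishes where $\beta_r$ does. This gives (i).

On each linear piece of $\omega$, the function $\Sigma_r(z(s))-\omega(s)$ is monotone with slope at least $J/2-S\Lambda_0\ge J/4$ in absolute value. It therefore lies in $(0,\gamma)$ on at most one subinterval, of length at most $4\gamma/J$. Remove these at most $PJ$ intervals, whose total length is at most $\xi$. At most $N:=PJ+1$ intervals remain. On each of them every $\chi_r(z(s))$ is continuous with values in $\{0,1\}$, hence constant.
\end{IEEEproof}

\emph{Step 2)} We pass all data of one agent across one edge without leaving the sets $\mathcal K_i$.

\begin{lemma}\label{lem:relay}
Let $I$ be a pattern and $(j,i)\in\mathcal E$. Let $I'$ be obtained from $I$ by replacing $I_i$ with $I_i\cup I_j$. For every admissible field $F$ with pattern $I'$ and every $\eta>0$, there is an admissible field $F'$ with pattern $I$ and $d(F,F')\le\eta$.
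\end{lemma}

\begin{IEEEproof}
Let $\Lambda$ be a Lipschitz constant of $F$, let $S:=\sup\|F\|+2$, and let $\xi\in(0,1]$. Apply Lemma~\ref{lem:select} to agent $j$. Let $a$ be the first coordinate of $j$, so that $a\in I_i\cap I_j$. The component $F_a$ is a function of the data $z$ of $j$. Choose pairwise distinct numbers $\nu_1,\dots,\nu_P$ with $|\nu_r-F_a(z^r)|\le\xi$. Put $\delta:=\xi/(6P^2)$. Choose an integer $Q\ge N/\xi^2$ such that $Q|\nu_r-\nu_{r'}|\ge1$ for all $r\ne r'$, and define
\[
\psi_r:=Q(\theta_a-\nu_rs).
\]
The tracks of symbol $r$ form the set $\langle\psi_r\rangle\le\delta$.

For the sender, define
\begin{equation}\label{eq:send}
F'_a:=\sum_{r=1}^P\chi_r(z)\Big(\nu_r+\xi\min\{1,\langle\psi_r\rangle/\delta\}\Big).
\end{equation}
By Lemma~\ref{lem:select}(i), $|F'_a-F_a|\le(\Lambda+2)\xi$ everywhere.

For the receiver, let $F_i^r$ be $F_i$ with the variables indexed by $I_j\setminus I_i$ fixed at their values in $z^r$. Then $F_i^r$ depends only on the data of $i$ under $I$. It takes values in $\mathcal K_i(y_i,t)$, since $y_i$ and $t$ are not replaced. Moreover,
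\begin{equation}\label{eq:round}
\|F_i^r-F_i\|\le\Lambda\xi\quad\text{wherever }\chi_r(z)>0 .
\end{equation}
Let $D_r:=\min\{1,\max\{0,2-\langle\psi_r\rangle/\delta\}\}$. Put $\pi_r:=D_r\prod_{r'<r}(1-D_{r'})$ for $r<P$ and $\pi_P:=\prod_{r'<P}(1-D_{r'})$. These weights are nonnegative, sum to one, and depend only on $\theta_a$ and $s$. Define
\begin{equation}\label{eq:receive}
F'_i:=\sum_{r=1}^P\pi_rF_i^r .
\end{equation}

Leave all other components of $F$ unchanged. Since $Q$ is an integer, $F'$ is periodic in $\theta$. It is thus a field with pattern $I$, and $\|F'\|\le S$. By convexity, $F_i'$ takes values in $\mathcal K_i$. Since $F_j'$ is uniformly close to $F_j$, the field $F'$ is admissible for small $\xi$.

Now take any solution of $F'$, and consider an interval from Lemma~\ref{lem:select}(ii) on which $\chi_r\equiv1$. There,
\[
d\psi_r/ds=Q\xi\min\{1,\langle\psi_r\rangle/\delta\}.
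\]
The integers are equilibria of this Lipschitz equation and cannot be crossed. Hence $\psi_r$ is nondecreasing and increases by at most one. Its speed is $Q\xi$ when $\langle\psi_r\rangle>\delta$, so this happens for a time of at most $1/(Q\xi)$. Summed over all intervals, the time spent off the tracks of the current symbol is at most $N/(Q\xi)\le\xi$.

Next, if $\langle\psi_r\rangle\le\delta$ and $\langle\psi_{r'}\rangle<2\delta$ for some $r'\ne r$, then
\[
\langle Q(\nu_r-\nu_{r'})s\rangle\le3\delta .
\]
As $s$ runs through $[0,1]$, the argument runs through an interval of length $\ell:=Q|\nu_r-\nu_{r'}|\ge1$. The inequality therefore holds on a set of measure at most $6\delta\lceil\ell\rceil/\ell\le12\delta$. The union of these sets over all unordered pairs has measure at most $6P^2\delta=\xi$.

Outside a set of times of measure at most $3\xi$, there is consequently an $r$ with $\chi_r=1$, $D_r=1$, and $D_{r'}=0$ for all $r'\ne r$. At such times $\pi_r=1$, so $F_i'=F_i^r$ and \eqref{eq:round} applies. The defect of the solution with respect to $F$ is thus at most $(\Lambda+2+6S)\xi$. Hence $d(F,F')\le(\Lambda+2+6S)e^\Lambda\xi$. Since $\Lambda$ and $S$ do not depend on $\xi$, this is at most $\eta$ for small $\xi$.
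\end{IEEEproof}

\emph{Step 3)} We reject the disturbance with an additional velocity of size barely above $C$.

\begin{lemma}\label{lem:reject}
For every field $F$ and every $\eta>0$, there is a field $W$ with the same pattern and with $\|W-F\|\le C+\eta$ such that the following holds. For every measurable $c$ with $\|c(s)\|\le C$, each solution of $d\theta/ds=W+c(s)$ is within $\eta$ of the solution of $F$ with the same initial value and parameter.
\end{lemma}

\begin{IEEEproof}
Let $\Lambda$ be a Lipschitz constant of $F$, let $S:=\sup\|F\|+2C+1$, and let $\xi\in(0,1]$. Fix a coordinate $a$, and apply Lemma~\ref{lem:select} to the agent that owns it. Put $\nu_r:=F_a(z^r)$, choose an integer $Q\ge N/\xi$, let $\psi_r:=Q(\theta_a-\nu_rs)$, and define
\[
W_a:=\sum_{r=1}^P\chi_r(z)\big(\nu_r-(C+\xi)\sin2\pi\psi_r\big).
\]
Do this for every $a$. Then $\|W-F\|\le C+(\Lambda+1)\xi$, and the disturbed solutions are $S$-Lipschitz.

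On an interval with $\chi_r\equiv1$ we have $d\psi_r/ds=Q(c_a-(C+\xi)\sin2\pi\psi_r)$. This is negative near $\frac14+\mathbb Z$ and positive near $-\frac14+\mathbb Z$. So $\psi_r$ can cross neither the first set upward nor the second set downward, and it stays within one of its initial value. On every initial part of the interval, the increment of $\theta_a$ thus differs from that of $\nu_rs$ by at most $1/Q$. Also $|\nu_r-F_a|\le\Lambda\xi$ there. The exceptional set in Lemma~\ref{lem:select}(ii) contributes at most $2S\xi$. The defect with respect to $F$ is therefore at most $(1+\Lambda+2S)\xi$, and a small $\xi$ gives the claim.
\end{IEEEproof}

Combining the three steps gives the field that is used in each cycle.

\begin{theorem}\label{thm:emulate}
Let Assumptions~\ref{as:rank} and \ref{as:field} hold, and let $\eta>0$. There is a field $W$ with pattern $I^0$ such that
\begin{equation}\label{eq:input}
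g_i^+(y_i,t)\big(W_i(\theta,y,t,s)-f_i(y_i,t)\big)\in\mathcal U_i
\end{equation}
everywhere, and such that every solution of $d\theta/ds=W+c(s)$ with $\|c(s)\|\le C$ satisfies
\begin{equation}\label{eq:emulate}
\|\theta(1)-\theta(0)-v^l(y,t)\|\le\eta .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Starting from $I^0$, replace $I_i$ by $I_i\cup I_j$ for some $(j,i)\in\mathcal E$ as long as this changes the pattern. The process stops after finitely many steps. The last pattern has $I_i\supseteq I_j$ on every edge, so its set $I_i$ contains all coordinates of all ancestors of $i$.

Approximate each $v_i^l(y,t)$ by a polynomial in the same variables, within $\eta/3$ and closely enough to preserve admissibility. This gives an admissible field with the last pattern that does not depend on $\theta$ or $s$. Go backward through the patterns and apply Lemma~\ref{lem:relay} at each step, with tolerances that sum to at most $\eta/3$. The result is an admissible field $F$ with pattern $I^0$.

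Finally apply Lemma~\ref{lem:reject} with a tolerance $\eta'\le\eta/3$ so small that perturbations of $F$ of size $\eta'$ remain in the sets $\mathcal K_i$. Each value of $W$ is such a perturbed value plus a vector of norm at most $C$, which gives \eqref{eq:input}. Adding the three errors gives \eqref{eq:emulate}.
\end{IEEEproof}

\section{Underactuated Agents}\label{sec:under}

Assumption~\ref{as:rank} excludes unicycles and similar vehicles. With a positive initial margin, they can follow the preceding velocity laws by the classical method of oscillatory inputs \cite{liu}.

\begin{theorem}\label{thm:under}
Let the inputs be unconstrained. Let each $g_i=g_i(x_i)$ be smooth, and let its columns and their iterated Lie brackets span $\R^{n_i}$ at every point. Suppose that $\|f+c\|\le C$ on $\mathcal X\times[0,T]$ and that Assumption~\ref{as:field} holds with $\mathcal K_i=\R^{n_i}$. For every $\epsilon\in(0,1]$ there is a local control law under which all solutions with initial margin $\epsilon$ remain in $\Cs(t)$ on $[0,T]$. The input $u_i$ depends on the dynamics only through $g_i$ and $C$.
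\end{theorem}

\begin{IEEEproof}
Let $w$ be the velocity law that the appendix constructs for single integrators and this $\epsilon$. It is bounded, and Lipschitz on each of finitely many time intervals. Every solution of $\dot x=w+e(t)$ with $\|e\|\le C$ and initial margin $\epsilon$ has $b_k\ge\varrho\epsilon$ and $\|x\|\le R-1$. Take $e:=f+c$ along the true trajectory. It suffices to keep the true trajectory sufficiently close to this solution, uniformly in $e$, while it is in $\mathcal X$. It then cannot leave $\mathcal X$.

First let the agents take turns. Mollify $w$ in $x$, which preserves locality, and call the result $\bar w$. Cut each of the time intervals into short steps, and cut the step starting at $t'$ into $M$ equal turns. During turn $i$, let $Z$ be the vector field with $i$-th block $M\bar w_i(x,t')$ and all other blocks zero. The average of $Z$ over the step is $\bar w(\cdot,t')$. For fine mollification and short steps, the solutions of $\dot x=Z+e$ therefore have arbitrarily small defect with respect to $w+e$. Fix these choices, which do not involve any $g_i$. It remains to make the defect with respect to $Z+e$ small in each of the finitely many turns.

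Consider a turn of agent $i$. Let $\mathcal L$ be the Lie algebra generated by the vector fields $\varphi X$, where $X$ is a column of $g_i$ and $\varphi$ is a smooth, compactly supported function of the states of $i$ and its neighbors. If $\varphi_0=1$ near the support of $\varphi$, then
\[
\varphi[X,Y]=[\varphi_0X,\varphi Y]-(X\varphi)Y .
\]
By induction, $\varphi Y\in\mathcal L$ for every such $\varphi$ and every iterated bracket $Y$ of the columns. By the spanning hypothesis and a partition of unity, $Z$ agrees near $\mathcal X$ with an element of $\mathcal L$, that is, with a finite sum of iterated brackets of generators.

If $Y$ is a bracket of length $r$ of smooth vector fields, the corresponding commutator of their time-$\lambda$ flows equals $x+\lambda^rY(x)+O(\lambda^{r+1})$, uniformly on compact sets \cite{mauhart}. Take $\lambda=h^{1/r}$ and compose these commutators over the sum. This gives a fixed number of flows of generators, with durations that tend to zero as $h\to0$, whose composition is $x+hZ(x)+o(h)$. Agent $i$ executes them within time $h$ by rescaling its input, while the other agents apply zero input. The time integrals of the size and of the Lipschitz constant of the applied vector field are $o(1)$. By Gronwall's inequality, the state moves by $o(1)$ during this time, and its net increment is $hZ(x)+\int e\,dt+o(h)$, uniformly in $e$. Let $h$ divide the length of the turn, and repeat. The defect over the turn is then $o(1)$, and agent $i$ can choose $h$ from $g_i$ and $C$ to meet any prescribed tolerance.
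\end{IEEEproof}

In contrast to Theorem~\ref{thm:main}, no input bound that is uniform in $\epsilon$ is claimed here.

\section{Conclusion}\label{sec:concl}

For fully actuated agents and barrier functions with a strict inward-pointing condition, strong connectivity is enough to satisfy STL tasks by memoryless local feedback, and it is necessary in the worst case. The safe set is not reduced. For single integrators with disjoint tasks and speed limits above the disturbance bound, the limits of a strictly feasible centralized controller suffice. The laws are designed offline from the graph and the barrier functions, need a common clock, and do not minimize the input norm. Although their gain has the optimal order, the constants $L$ and $1/\delta_0$ grow quickly with the number of relay steps, and we have not tested the laws in experiments. How small these constants can be for a given graph remains open.

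\appendix[Proof of Theorem~\ref{thm:main}]

We construct a velocity law $w$ and study $\dot x=w(x,t)+c(t)$ for an arbitrary measurable signal with $\|c(t)\|\le C$. Part~4 returns to \eqref{eq:sys}. Let $\Pi$ be the coordinatewise projection onto $\mathcal X$.

\emph{Part 1 - One cycle:} There are $\kappa,\sigma>0$ such that, on $\mathcal X\times[t_l,t_{l+1}]$ and for all $k$ and $l$,
\begin{equation}\label{eq:band}
\min_{k'}b_{k'}^l\ge-\kappa\ \text{ and }\ b_k^l\le\kappa\quad\Longrightarrow\quad\partial_tb_k^l+\partial_xb_k^l\,v^l\ge4\sigma .
\end{equation}
Otherwise, a limit point of counterexamples with $\kappa,\sigma\to0$ would contradict \eqref{eq:inward}. Let $B\ge1$ bound all $\|\partial_xb_k^l\|_1$ and $|\partial_tb_k^l|$ on these sets. Let $W^l$ be given by Theorem~\ref{thm:emulate} with $\eta:=\sigma/B$. Let $\Lambda\ge1$ be a common Lipschitz constant of the $W^l$, and let $S\ge1$ bound all $\|W^l\|+C$.

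A \emph{cycle} is an interval $[t',t'+\tau)\subseteq[t_l,t_{l+1})$. On it we use
\begin{equation}\label{eq:w}
w(x,t):=W^l\big(x/\tau,\ \Pi x,\ t,\ (t-t')/\tau\big).
\end{equation}
Solutions then have speed at most $S$. While they are in $\mathcal X$, each $b_k^l$ changes at a rate of at most $A:=B(S+1)$.

Let $\tau\le\tau_0\le1$, where $S\tau_0\le\frac12$ and $\Lambda e^\Lambda S\tau_0\le\eta/2$. Suppose that $\|x(t')\|\le R-\frac12$, so that the solution stays in $\mathcal X$ during the cycle. The path $\theta(s):=x(t'+\tau s)/\tau$ solves $d\theta/ds=W^l+c$ with a parameter that stays within $S\tau$ of $(x(t'),t')$. By Gronwall's inequality, it is within $\eta/2$ of the solution with this constant parameter and the same $c$. With \eqref{eq:emulate} we obtain
\begin{equation}\label{eq:cycle}
\|x(t'+\tau)-x(t')-\tau v^l(x(t'),t')\|\le2\eta\tau ,
\end{equation}
with $\eta\tau/2$ to spare.

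The derivatives of $b_k^l$ are uniformly continuous on $\mathcal X\times[t_l,t_{l+1}]$. We can thus decrease $\tau_0$ so that the first-order Taylor remainder of $b_k^l$ over a cycle is at most $\sigma\tau$. If the premise of \eqref{eq:band} holds at $(x(t'),t')$, then
\begin{equation}\label{eq:gain}
b_k^l(x(t'+\tau),t'+\tau)-b_k^l(x(t'),t')\ge(4\sigma-2B\eta-\sigma)\tau=\sigma\tau .
\end{equation}

\emph{Part 2 - Choice of the cycles:} Let $\varrho_0:=\min\{1,\sigma,\kappa/(2T+2)\}$ and $m(t):=\varrho_0(t+\epsilon)$, so that $m\le\kappa/2$ on $[0,T]$. Choose $\vartheta\in(0,1]$, independently of $\epsilon$, such that
\[
A\vartheta\le\frac{\varrho_0}{2},\qquad\vartheta(T+1)\le\tau_0,\qquad1+\vartheta\le\frac{t_{l+1}+1}{t_l+1}\quad\text{for all }l .
\]
In the variable $\ln(t+\epsilon)$, each interval $[t_l,t_{l+1})$ has length at least $\ln(1+\vartheta)$. Divide it into cycles whose lengths in this variable lie between $\frac12\ln(1+\vartheta)$ and $\ln(1+\vartheta)$. Every cycle then satisfies
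\begin{equation}\label{eq:length}
\vartheta(t'+\epsilon)/3\le\tau\le\vartheta(t'+\epsilon).
\end{equation}
In particular, $\tau\le\tau_0$ and $A\tau\le m(t')/2\le\kappa/4$, and $t+\epsilon\le2(t'+\epsilon)$ on the cycle. For $\epsilon>0$ there are finitely many cycles. For $\epsilon=0$ they accumulate at $t=0$, and we put $w(\cdot,0):=0$. In both cases $w$ is bounded, continuous in $x$, and measurable in $t$, so solutions exist on $[0,T]$.

\emph{Part 3 - Lower bound on the barrier functions:} Write $b(t):=\min_kb_k(x(t),t)$, and let $\zeta\ge0$. We claim that, on a cycle with $\|x(t')\|\le R-\frac12$ and $b(t')\ge-\kappa$,
\begin{equation}\label{eq:step}
b(t')\ge m(t')-\zeta\quad\Longrightarrow\quad b(t'+\tau)\ge m(t'+\tau)-\zeta .
\end{equation}
Indeed, a function $b_k^l$ that starts at a value of at most $\kappa$ gains at least $\sigma\tau\ge\varrho_0\tau$ by \eqref{eq:gain}. One that starts above $\kappa$ ends above $\kappa-A\tau\ge\kappa/2$. A switch at the end of the cycle can only increase the values.

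If $\epsilon>0$, then $b(0)\ge\epsilon\ge m(0)$. Since $b(t')\ge0$ implies $\|x(t')\|\le R-1$, induction with $\zeta=0$ gives $b\ge m$ at all cycle endpoints.

If $\epsilon=0$, choose an endpoint $t^*\in(0,t_1)$ with $St^*\le\frac12$ and $At^*\le\kappa$. On $[0,t^*]$ we have $\|x(t)\|\le R-\frac12$ and $b(t)\ge-At\ge-\kappa$. Starting from any endpoint $t'\le t^*$, \eqref{eq:step} with $\zeta:=(A+1)t'$ gives $b\ge m-(A+1)t'$ at all endpoints in $[t',t^*]$. Letting $t'\to0$ gives $b\ge m$ at all endpoints up to $t^*$. The induction with $\zeta=0$ continues from there.

In both cases, for $t$ in a cycle,
\[
b(t)\ge m(t')-A\tau\ge m(t')/2\ge m(t)/4 .
\]
This is the bound in statement 1) with $\varrho:=\varrho_0/4$. In particular, $\|x(t)\|\le R-1$ on $[0,T]$.

\emph{Part 4 - The control law:} With $y:=\Pi x$, define
\[
u_i(x,t):=g_i^+(y_i,t)\big(w_i(x,t)-f_i(y_i,t)\big)
\]
for $t$ in a cycle. At $t=T$, and at $t=0$ if $\epsilon=0$, let $u_i$ be a fixed element of $\mathcal U_i$. By \eqref{eq:input}, $u_i\in\mathcal U_i$. Since $W^l$ has pattern $I^0$, $u_i$ uses only the variables listed in statement 2). It is bounded independently of $\epsilon$. In $\mathcal X$, the closed loop \eqref{eq:sys} is $\dot x=w+c$. By Part~3, its solutions with initial margin $\epsilon$ cannot reach the boundary of $\mathcal X$, which proves statement 1).

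By \eqref{eq:w} and \eqref{eq:length}, $w$ is Lipschitz in $x$ with constant $\Lambda/\tau\le6\Lambda/(\vartheta(t+\epsilon))$. The functions $f_i$ and $g_i^+$ are bounded and Lipschitz on compact sets, and $t+\epsilon\le T+1$. This proves statement 2).

Reading errors of size $\delta_0(t+\epsilon)$ in the neighbors' states affect neither \eqref{eq:input} nor the speed bound $S$. They change the arguments of each $W_i^l$ by at most $6\delta_0/\vartheta$. This adds at most $6\Lambda e^\Lambda\delta_0/\vartheta$ to the Gronwall estimate in Part~1. For $\delta_0:=\eta\vartheta/(12\Lambda e^\Lambda)$, inequality \eqref{eq:cycle} still holds, which proves statement 3).

Finally, for unconstrained inputs the sets $\mathcal K_i$, and hence the construction of $w$, do not involve any $f_j$ or $g_j$. This proves the last assertion. \hfill$\blacksquare$

\end{document}
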